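# When Is Locally Adaptive Label Smoothing Lossless?

Claude

*Autonomous unpublished manuscript*

## Abstract

Locally adaptive label smoothing replaces each training label by the average label of its $k$ nearest neighbors, in order to wash out noise. In this paper, we ask whether this discards anything: can two different labelings have the same $k$-NN labels? For $n$ uniform points on the $D$-dimensional torus, with $k$ between a small power and a small multiple of $n$, we show that this happens with probability of order $\min\{1,n/k^{D-1}\}$. Heavier smoothing therefore loses less. For $D\ge3$ and $k\gg n^{1/(D-1)}$, with high probability the smoothed labels determine every original label, however the labels were chosen.

## 1 Introduction

Training on soft labels is a common way to make classifiers more accurate and more stable. Bahri & Jiang (2021) obtain such labels by averaging over nearest neighbors, and use them to reduce prediction churn. They justify the method by showing that the $k$-NN labels are uniformly close to a deterministic function, with error only $\widetilde O(n^{-1/2})$ when $k$ is linear in $n$. This suggests that individual labels are forgotten, and increasingly so as $k$ grows.

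Whether they are forgotten matters to anyone who releases smoothed labels in place of sensitive ones. It is also a basic question about the $k$-NN graph: is its adjacency matrix injective on $\{0,1\}^n$? To our knowledge, the question has not been studied. Our contributions are the following:

- We show that for $D\ge3$ and $k$ at least a power of $n$, the $k$-NN labels determine all but a polynomially small fraction of the original labels.
- We locate the threshold for determining all of them at $k=n^{1/(D-1)}$, and find the failure probability up to a constant factor.
- We show that near and above the threshold, the only obstruction is a pair of examples that lie in exactly the same neighborhoods.

## 2 Related Works

**Label Smoothing.** Global label smoothing (Szegedy et al., 2016) acts on each label separately and can be undone unless the label gets weight zero. The $k$-NN version is due to Bahri & Jiang (2021), whose analysis builds on Jiang (2019). These works bound the size of the noise left after averaging. We study the information it carries.

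**Reconstruction from Sums.** Erdős & Rényi (1963) showed that $O(n/\log n)$ random subset sums determine a binary vector, and Dinur & Nissim (2003) treated noisy sums. For geometric ranges, Muthukrishnan & Nikolov (2012) obtain approximate reconstruction from noisy counts, on suitable point sets and with about $n^D$ halfspaces. We have exactly $n$ noiseless sums, over sets dictated by the data, and we recover every label.

**Singularity of Random Graphs.** For Erdős–Rényi graphs, invertibility of the adjacency matrix sets in when a local obstruction disappears (Costello & Vu, 2008; Basak & Rudelson, 2021). Our threshold is of this kind, and we borrow from that literature the separate treatment of dense and sparse null vectors. Those proofs use independent entries, which are unavailable here.

The closest earlier work is by Dettmann & Knight (2017). They study vertices with identical neighborhoods in fixed-radius geometric graphs on the torus. At constant radius, they find that the closest pair has this property with non-vanishing probability for $D\le2$, but not for $D=3$. Our lower bound adapts this obstruction to $k$-NN graphs. Our main work is to rule out all other obstructions.

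**Entropy Methods.** We decorrelate coordinates by conditioning on a few of them, as in Montanari (2008) and Raghavendra & Tan (2012), and combine this with the random sampling argument of Katz & Trevisan (2000). The form of Lemma 4 is inspired by the container method (Balogh et al., 2015; Saxton & Thomason, 2015).

## 3 Algorithm

Let $x_1,\dots,x_n$ be the features. A *labeling* is a sequence $y_1,\dots,y_n$ of one-hot vectors in $\mathbb R^L$, where $L\ge2$.

**Definition 1** ($k$-NN label). Let $r(x)$ be the least radius for which the closed ball around $x$ contains at least $k$ features, and let $N(x):=\{j:|x-x_j|\le r(x)\}$. The $k$-NN label is
$$\eta_k(x):=\frac1{|N(x)|}\sum_{j\in N(x)}y_j .$$

The algorithm of Bahri & Jiang trains on the targets
$$(1-a)\,y_i+a\Big(\frac bL\mathbf 1_L+(1-b)\,\eta_k(x_i)\Big).$$
For $a<1/2$, rounding recovers $y_i$. We study $a=1$ and $b<1$, which their tuning selects on SVHN and Fashion MNIST. The targets then carry the same information as the $k$-NN labels.

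**Definition 2** (Lossless smoothing). Smoothing is *lossless* on $x_1,\dots,x_n$ if distinct labelings always give distinct sequences $\eta_k(x_1),\dots,\eta_k(x_n)$. Otherwise it is *lossy*.

**Definition 3** (Twins). Indices $j\ne l$ are *twins* if each $N(x_i)$ contains both or neither.

Exchanging the labels of twins changes no $\eta_k(x_i)$, so twins make smoothing lossy. When smoothing is lossless, anyone who knows the features can recover the labels by solving an integer program.

## 4 Theoretical Analysis

We work in the following model, and assume nothing about the labels.

**Assumption 1.** The following two conditions hold:

- Features: $x_1,\dots,x_n$ are independent and uniform on the flat torus $(\mathbb R/\mathbb Z)^D$.
- Range of $k$: $n^\tau\le k\le\beta_0n$, where $\tau>0$ is fixed, $\beta_0:=200^{-D}\kappa_D$, and $\kappa_D$ is the volume of the unit ball.

Throughout, $n$ is sufficiently large, and $c,C$ are positive constants that depend only on $D$ and $\tau$.

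### 4.1 $k\ll n$

The results of this subsection hold over the whole range of Assumption 1. The first says that little is ever lost.

**Theorem 1.** *Let $D\ge3$ and let Assumption 1 hold. With probability at least $1-Cn^{-D}$, any two labelings with the same $k$-NN labels differ on at most $Cnk^{-c}$ examples.*

For larger $k$, we can say exactly what is lost.

**Theorem 2.** *Let $D\ge3$ and let Assumption 1 hold. With probability at least $1-Cn/k^{D-3/5}$, any two labelings with the same $k$-NN labels differ only by exchanges within disjoint pairs of twins.*

Counting twins then gives our main result.

**Theorem 3.** *Let $D\ge2$ and let Assumption 1 hold. Then*
$$c\min\Big\{1,\frac n{k^{D-1}}\Big\}\le\mathbb P(\text{smoothing is lossy})\le C\,\frac n{k^{D-1}},$$
*and the probability tends to $1$ if $n/k^{D-1}\to\infty$.*

To see why a larger $k$ helps, measure distance in units of the $k$-NN radius. Two examples at distance $d\ge1/k$ are separated by about $kd$ neighborhoods. Twins therefore arise at distance about $1/k$, and there are about $n/k^{D-1}$ such pairs.

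For an $\alpha$-Hölder label function, Bahri & Jiang take $k\approx n^{2\alpha/(2\alpha+D)}$. This exceeds our threshold exactly when $2\alpha(D-2)>D$. Thus, for Lipschitz label functions and $D\ge5$, the statistically optimal amount of smoothing is lossless.

### 4.2 $k$ linear in $n$

Theorem 3 specializes as follows.

**Corollary 1.** *Let the features be as in Assumption 1, and let $k=\lfloor\beta n\rfloor$ for a fixed $0<\beta\le\beta_0$. If $D\ge3$, smoothing is lossy with probability $\Theta(n^{2-D})$. If $D=2$, it is lossy with probability bounded away from zero.*

This is the regime in which the $k$-NN labels approach the $\beta$-smoothed label function at a nearly parametric rate. For $D\ge3$, the small residual still encodes every label, including every mislabeled one.

The proofs, given in the Appendix, rest on one observation. Points inside a region much smaller than the $k$-NN radius can be moved within it without changing the $k$-NN rule there, so they act as independent test points. They are fewer than the labels that influence the region, so a direct union bound over labelings fails. We close this gap by showing that any large family of labelings contains many whose $k$-NN rule rarely repeats a value on a substantial part of the region.

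## 5 Conclusion

For uniform features in dimension at least three, $k$-NN smoothing shrinks label noise without erasing it, and it becomes exactly reversible beyond $k=n^{1/(D-1)}$.

Our results concern identifiability from exact values. They do not give an efficient decoder or invertibility of the $k$-NN matrix over $\mathbb R$. They also do not cover non-uniform or learned features, such as the logits used in practice. These questions remain open, as does the limiting probability for $D=2$ with $k$ linear in $n$.

## A Proofs

Rescale the torus so that a unit ball has probability $k/n$. Its side is then at least $200$, so the local geometry below is Euclidean. The features are almost surely in general position, and $|N(x_i)|=k$ for all $i$. We write "w.h.p." for "with probability $1-O(n^{-D})$".

Put $f_j(x):=|x-x_j|-r(x)$. This function is $2$-Lipschitz, and $j\in N(x)$ exactly when $f_j(x)\le0$. For $v\in\{-1,0,1\}^n$, put
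$$F_v(x):=\sum_{j\in N(x)}v_j,$$
and call $v$ *null* if $F_v(x_i)=0$ for all $i$. If two labelings have the same $k$-NN labels, then for any set of classes the difference of their indicator vectors is null.

Tile the torus by congruent cubes, called *blocks*, of side $\sigma\in[10^{-3}/D,\,2\cdot10^{-3}/D]$. There are $O(n/k)$ blocks. We write $3U$ and $5U$ for concentric dilates of a block $U$. Two features are *close* if their distance is at most $d_0:=k^{-9/10}$.

### A.1 Geometry of the neighborhoods

We use the relative deviation inequality of Vapnik and Chervonenkis.

**Lemma 1** (see Chaudhuri & Dasgupta, 2010). *For a class of sets of VC dimension $d$, with probability at least $1-\delta$ every set $A$ in the class satisfies*
$$|P_n(A)-P(A)|\le C\big(\sqrt{P(A)u}+u\big),\qquad u:=\frac{d\log(2n)+\log(1/\delta)}n,$$
*where $P_n$ is the empirical measure of $n$ independent draws from $P$.*

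We claim that the following hold w.h.p., for all $x,x'$, and we call this event $G$.

- **(G1)** $|r(x)-1|\le C\sqrt{\log k/k}$.
- **(G2)** A ball of radius $t\le10$ contains between $ckt^D-C\log k$ and $C(kt^D+\log k)$ features. A shell of thickness $t$ with radii in $[1/2,3]$ contains between $ckt-C\log k$ and $C(kt+\log k)$.
- **(G3)** $|r(x)-r(x')|\le C\big(\sqrt{|x-x'|\log k/k}+\log k/k\big)$.
- **(G4)** If $D\ge3$, each ball of radius $10$ contains at most $C\log k$ members of close pairs.

Lemma 1, applied to balls and differences of two balls, gives (G1) and (G2). For (G3), we may assume $|x-x'|\le1$. The two set differences of $B(x,r(x))$ and $B(x',r(x))$ have equal volume, at most $C|x-x'|$. So the second ball contains $k+O(\sqrt{k|x-x'|\log k}+\log k)$ features, and (G2) gives (G3).

For (G4), the probability that $q$ disjoint close pairs meet a given ball of radius $20$ is at most $(Ck^2d_0^D)^q\le(Ck^{-7/10})^q$. Take $q$ to be a large constant and use a union bound over $O(n)$ balls. Every member of a close pair meeting the ball is within $d_0$ of a maximal disjoint family of such pairs, so (G2) gives (G4).

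**Lemma 2.** *Let $Q$ be a cube of side at least $\sigma$, contained in a set $Q^+$ of diameter at most $1/2$. Condition on which features lie in $Q$ and on the positions of the others, and suppose these data agree with some sample in $G$. Then $r$ and $N$ are determined on $Q^+$. The features in $Q$ are independent and uniform, and there are at least $ck$ of them.*

*Proof.* For $x\in Q^+$ and $t\ge1/2$, the ball $B(x,t)$ contains $Q$, so its set of indices is determined. Now use $r(x)>1/2$ and (G2). ∎

Whenever we bound the probability of an event intersected with $G$, we may assume that the conditioning data are of this kind.

For $h>0$, define the *window* $W(x):=\{j:|f_j(x)|\le2h\}$ and the set $\Sigma_j:=\{x:j\in W(x)\}$. If $|x-x'|\le h$, then $N(x)\triangle N(x')\subseteq W(x)$. For the small $h$ used below, the conditioning in Lemma 2 also determines the windows on $Q^+$.

**Lemma 3.** *Let $D\ge3$ and $h=m/k$, where $\log k\le m\le k^{1/200}$. On $G$:*

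*(a) $|W(x)|\le Cm$ and $\operatorname{Vol}(\Sigma_j)\le Ch$.*

*(b) If $|S|\le k/m^{20}$ and $|x_l-x_j|>d_0$ for all $l\in S$, then $\operatorname{Vol}\big(\Sigma_j\cap\bigcup_{l\in S}\Sigma_l\big)\le Ch/m^2$.*

*Proof.* The bound on $|W(x)|$ follows from (G2). Place $x_j$ at the origin. For each unit vector $\omega$, let $\rho(\omega)$ be the least positive number with $f_j(\rho(\omega)\omega)=0$. If $t\omega\in\Sigma_j$, then (G3) gives $|t-\rho|\le Ch+C\sqrt{h|t-\rho|}$, so $|t-\rho|\le Ch$. This proves (a). In the same way,
$$|\rho(\omega)-\rho(\omega')|\le C\big(\sqrt{h|\omega-\omega'|}+h\big).\tag{1}$$

For (b), it suffices to show that the directions meeting $\Sigma_j\cap\bigcup_{l\in S}\Sigma_l$ have surface measure $O(m^{-2})$. Suppose the ray $\omega$ meets $\Sigma_j\cap\Sigma_l$. Write $d_l:=|x_l|\le3$, and let $\phi$ be the angle between $\omega$ and $x_l$. Then $\big||\rho\omega-x_l|-\rho\big|\le Ch$, so
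$$|2\rho(\omega)\cos\phi-d_l|\le Ch/d_l.\tag{2}$$
Since $h/d_l\le m^{-19}$, this forces $\phi\le2\pi/3$.

Take two solutions of (2) on one meridian with pole $x_l/d_l$, at angles that are at least $t$ and differ by $\Delta$. By (1), $ct\Delta\le C(h/d_l+\sqrt{h\Delta})$. Hence
$$\Delta\le\frac{Ch}{d_lt^2}.\tag{3}$$
By (G2), the $i$-th nearest feature to $x_j$ is at distance at least $c(i/k)^{1/D}$ when $C\log k\le i\le k$. Therefore
$$\sum_{l\in S}\frac1{d_l}\le\frac{C\log k}{d_0}+Ck\Big(\frac{|S|}k\Big)^{2/3}\le\frac{Ck}{m^{13}}.$$
By (3), the solutions with $\phi\ge m^{-3}$ have total measure $O(m^{-6})$.

Split the smaller angles into dyadic ranges $[t,2t]$ with $h^{1/3}\le t\le m^{-3}$, and the range $[0,t]$ with $t=h^{1/3}$. A solution in such a range forces $|d_l-2|\le C(t^2+\sqrt{\log k/k})$. By (G2), at most $C(kt^2+\sqrt{k\log k})$ indices satisfy this. Each contributes measure at most $Ct^{D-2}h/t^2\le Ch/t$. Summing over $t$ gives
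$$Cm^{-2}+Ch^{2/3}\sqrt{k\log k}=O(m^{-2}).\qquad∎$$

### A.2 Null vectors are sparse

In this subsection $D\ge3$. Say that $F_v$ is *$\varepsilon$-spread* on a set $E$ if each level set of $F_v$ occupies at most an $\varepsilon$ fraction of $E$.

For a cube $Q$, put $A(Q):=\bigcup_{x\in Q}W(x)$. For cubes of diameter at most $1$, we have $|A(Q)|\le Ck$ on $G$. The indices outside $A(Q)$ contribute a constant integer, of size at most $2k$, to $F_v$ on $Q$.

**Lemma 4.** *There is a constant $C_0$ such that for every $\varepsilon>0$ there is $\gamma\in(0,1/200]$ with the following property, for $n$ large. Put $m=k^\gamma$, $h=m/k$ and $g_0=m^{-1/10}$. On $G$, each block $U$ has a family $\mathcal E_U$ of at most $e^{k/m}$ subsets of $3U$ such that, with*
$$g_U(v):=\max\{\operatorname{Vol}(E):E\in\mathcal E_U,\ F_v\text{ is }\varepsilon\text{-spread on }E\}$$
*(zero if there is no such $E$), for every $g\ge g_0$ the vectors with $g_U(v)\le g$ have at most $e^{C_0gk}$ restrictions to $A(U)$.*

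*Proof.* Being spread depends only on the coordinates in $A:=A(3U)$, so we work in $\{-1,0,1\}^A$.

Choose an integer $t\ge2$ such that a random variable whose first $t$ moments are within $1/t$ of the standard normal moments has no atom heavier than $\varepsilon^2/4$. Such a $t$ exists, because convergence of all moments to the normal ones implies uniform convergence of distribution functions. Set $\gamma:=1/(4t^2+4t+200)$.

We first prove the following, for a large constant $C_1$ that does not depend on $\varepsilon$.

**Claim.** *Let $g\ge g_0$, and let $v$ be a random vector with entropy $H(v_{A(U)})\ge C_1gk$. Then there are at most $e^{Ck/m^2}$ subsets of $3U$, each of volume greater than $g$, such that $F_v$ is $\varepsilon$-spread on one of them with probability at least $cg$.*

*Step 1: decorrelating the windows.* Choose $T\subseteq A$ to minimize $\sum_{j\in A}H(v_j\mid v_T)+m^2|T|$. Comparing with $\emptyset$ gives $|T|\le Ck/m^2$. Comparing with $T\cup T'$ gives
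$$\sum_{j\in A}I(v_j;v_{T'}\mid v_T)\le m^2|T'|\qquad\text{for all }T'\subseteq A.\tag{4}$$

Put $\zeta:=m^{-4t}$ and $p:=\zeta m^{-4}$. Call $K\subseteq A\setminus\{j\}$ *informative* for $j$ if $|K|<t$ and $I(v_j;v_K\mid v_T)>\zeta$. Call $j$ *exceptional* if it has at least $p^{-t}$ disjoint informative sets.

Let $T'$ contain each index independently with probability $p$. For each exceptional $j$, it contains an informative set with probability at least $1/2$. Taking expectations in (4) shows that at most $2|A|/m^2$ indices are exceptional. For any other $j$, let $S_j$ be the union of a maximal disjoint family of informative sets. Then $S_j$ meets every informative set for $j$, and $|S_j|\le tp^{-t}\le k/m^{20}$.

Call $x\in3U$ *clean* if $W(x)$ contains no exceptional index, no member of a close pair, and no $j$ together with an element of $S_j$. By Lemma 3 and (G4), the unclean points have volume at most
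$$C\big(k/m^2+\log k\big)h+Ck\cdot h/m^2\le C/m.$$

For each $K\subseteq W(x)$ with $|K|\le t$, take the total variation distance between the conditional law of $v_K$ given $v_T$ and the product of its marginals. Let $\theta(x,v_T)$ be the sum of these distances. If $x$ is clean, the chain rule bounds each corresponding expected relative entropy by $t\zeta$. Pinsker's inequality then gives $\mathbb E\theta\le(Cm)^t\sqrt{t\zeta}=O_t(m^{-2})$. Hence
$$(\operatorname{Vol}\times\mathbb P)\{(x,v_T):x\in3U,\ \theta>1/m\}=O_t(1/m).\tag{5}$$

*Step 2: constructing the sets.* Let $H_j$ be the entropy of $v_j$ given the realized value of $v_T$. The sum $\sum_{j\in A(U)}H_j$ is at most $Ck$, and its mean is at least $C_1gk-|T|\log3\ge\frac34C_1gk$. So it is at least $C_1gk/2$ with probability at least $cg$. Call such values of $v_T$ *rich*, and fix one.

Put $h':=\sqrt m/k$. For each $j\in A(U)$, pick $z\in U\cap\Sigma_j$, and assign to $j$ a signed coordinate vector $e$ with $\langle e,x_j-z\rangle\ge|x_j-z|/\sqrt D$. Throughout $3U$, the derivative of $|x-x_j|$ along $e$ is at most $-1/(2\sqrt D)$. By (G3), $r$ changes by $o(h')$ over a step of length $h'$. Hence $f_j$ decreases along every progression in $3U$ with step $h'e$.

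Say that $j$ *enters* at $x$ if $x$ and $x+h'e$ lie in $3U$ and $f_j(x)>0\ge f_j(x+h'e)$. On each line parallel to $e$ within distance $c\sigma$ of $z$, (G1) shows that $f_j$ starts above a positive constant and ends below a negative one as the line crosses $3U$. So $j$ enters on a set of volume at least $ch'$.

Choose a direction $e$ whose indices carry at least a $1/(2D)$ share of $\sum_{j\in A(U)}H_j$. Let $w(x)$ be the sum of $H_j$ over those of its indices that enter at $x$. Then $\int w\ge cC_1g\sqrt m$, and $w\le C\sqrt m$ by (G2). Thus $E:=\{w\ge1\}$ has volume greater than $g$ if $C_1$ is large. The constants here do not depend on $\varepsilon$. As $v_T$ varies, we obtain at most $3^{|T|}$ sets $E$.

*Step 3: anti-concentration.* Cut $3U$ into slabs perpendicular to $e$ of width $\lfloor\sqrt m\rfloor h'$, the last possibly thinner. Partition each slab into maximal progressions with step $h'e$. These have length at most $h$, and their first terms fill a set of volume at most $C/\sqrt m$.

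Given a rich $v_T$, and independently of the rest of $v$, draw $x$ uniformly from $E$. Then draw $x'$ uniformly from the points of $E$ in the progression of $x$. If $F_v$ is not $\varepsilon$-spread on $E$, Jensen's inequality gives
$$\mathbb P\big(F_v(x)=F_v(x')\mid v\big)\ge\varepsilon^2.\tag{6}$$

Conditionally on richness, we discard two events of probability $o(1)$:

- The event $\theta(x,v_T)>1/m$. By (5), it has probability $O_t(1/(mg^2))$.
- The event that the ranks of $x$ and $x'$, among the points of $E$ in their progression, differ by less than $m^{1/4}$. Integrating over first terms bounds its probability by $Cm^{1/4}/(g\sqrt m)$.

Outside these events, put $J:=N(x)\triangle N(x')\subseteq W(x)$. An index assigned to $e$ that enters along a progression never leaves, so $\sum_{j\in J}H_j\ge m^{1/4}$.

A ternary variable that differs from its mode with probability $u$ has variance at least $u/2$ and entropy at most $u(1+\log(2/u))$. Hence $H_j\le C(\operatorname{Var}(v_j\mid v_T)\log m+1/m)$. Since $|J|\le Cm$, the quantity $V:=\sum_{j\in J}\operatorname{Var}(v_j\mid v_T)$ tends to infinity, uniformly over the outcomes that we kept.

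The difference $F_v(x')-F_v(x)$ is a signed sum of the $v_j$ with $j\in J$. Center it and divide by $\sqrt V$. If the summands were independent, its cumulant of order $i\ge3$ would be $O_i(V^{1-i/2})$, so its first $t$ moments would tend to the normal ones. Expanding the powers shows that the true moments differ from those by $O_t(\theta)=o(1)$.

By the choice of $t$, the event $F_v(x)=F_v(x')$ has probability at most $\varepsilon^2/4+o(1)$ given richness. By (6), $F_v$ is $\varepsilon$-spread on $E$ with probability at least $1/2$ given richness. This proves the Claim.

*Step 4: iteration.* Fix $g=2^ig_0\le1$, with $i\ge0$ an integer, and start with all ternary vectors. While the remaining vectors have at least $e^{C_1gk}$ restrictions to $A(U)$, do the following. Draw a uniform restriction and then a uniform remaining extension of it. Apply the Claim to this distribution, add its sets to $\mathcal E_U$, and delete each $v$ for which $F_v$ is $\varepsilon$-spread on one of them.

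Let $\Phi$ be the sum, over the remaining restrictions, of $1+\log(\text{number of remaining extensions})$. Each term is at most $Ck$. Deleting a fraction $u$ of the extensions lowers the term by at least $u$. So each round multiplies $\Phi$ by at most $1-cg/k$. Initially $\Phi\le e^{Ck}$, so there are $O(k^2/g)$ rounds.

Every deleted vector has $g_U(v)>g$. Running this for all $i$ produces at most $e^{k/m}$ sets. Other values $g\le1/2$ follow by rounding up, and for $g>1/2$ the bound $3^{|A(U)|}$ suffices. ∎

The lemma concerns only $N$ and $W$ on $3U$, and its sets come from a finite list determined by them. We choose $\mathcal E_U$ by a fixed rule that depends only on these data.

**Lemma 5.** *For a sufficiently small constant $\varepsilon$, w.h.p. every null vector $v$ and every block $U$ satisfy $\operatorname{Vol}\{x\in U:F_v(x)\ne0\}\le Cg_0$.*

*Proof.* Fix $U$ and condition as in Lemma 2, with $Q=3U$ and $Q^+=5U$. Let $\mathcal F(g)$ be the set of functions $F_v|_{3U}$, where $v$ ranges over vectors with $g_{U'}(v)\le g$ for all $3^D$ blocks $U'\subseteq3U$. The conditioning determines this set. By Lemma 4, $|\mathcal F(g)|\le e^{C_2gk}$ for $g\ge g_0$, where $C_2$ does not depend on $\varepsilon$.

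The following all hold, except with probability $e^{-cg_0k}$.

1. Every $E\in\mathcal E_U$ of volume at least $g_0$ contains at least $c_1k\operatorname{Vol}(E)$ features. This follows from Chernoff's bound, since $\log|\mathcal E_U|=o(g_0k)$.
2. For each $g=2^ig_0$, no function in $\mathcal F(2g)$ that is $\varepsilon$-spread on some $E\in\mathcal E_U$ of volume greater than $g$ vanishes at all features in $3U$. Indeed, given their number, the features in $E$ are independent and uniform. So the probability that a given function vanishes at all of them while item 1 holds is at most $\varepsilon^{c_1gk}$. Choose $\varepsilon$ with $c_1\log(1/\varepsilon)\ge2C_2+1$ and take a union bound.
3. No function in $\mathcal F(g_0)$ that is nonzero on volume at least $C_3g_0$ vanishes at all features in $3U$. Each does so with probability at most $e^{-cC_3g_0k}$, and we take $C_3$ large.

Thus w.h.p. these hold for every block. Let $v$ be null, and let $U$ maximize $g_U(v)$. If the maximum exceeded $g_0$, it would lie in $(g,2g]$ for some $g=2^ig_0$, contradicting item 2. So $g_U(v)\le g_0$ for all blocks, and item 3 finishes the proof. ∎

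Fix this $\varepsilon$. Put $\lambda:=g_0^{1/3}$, a fixed negative power of $k$, and $\xi:=\lambda/k$. Let $Z$ be the set of points $x$ at which at least four indices satisfy $|f_j(x)|\le6\xi$.

**Lemma 6.** *W.h.p., $\operatorname{Vol}(Z\cap U)\le\lambda^{5/2}$ for every block $U$.*

*Proof.* Draw $z_1,\dots,z_q$ independently and uniformly from $U$, where $q$ is a constant. Let $\mathcal B$ be the event that $G$ holds and all $z_i$ lie in $Z$, with pairwise disjoint witnessing quadruples.

Use windows with $h=\log k/k$, which contain these quadruples. By Lemma 3(a), the points whose window meets a given window have volume $O(\log^2k/k)=o(\lambda^{5/2})$. So if $G$ holds and $\operatorname{Vol}(Z\cap U)>\lambda^{5/2}$, then $\mathcal B$ has conditional probability at least $(c\lambda^{5/2})^q$.

For an upper bound, fix the $z_i$ and the $4q$ witnessing indices, and condition on the other features. On $G$, deleting the witnesses changes each $r(z_i)$ by $O_q(\log k/k)$. So the first witness for $z_i$ must lie in a determined shell of that thickness, which has probability $O_q(\log k/n)$. Given it, each of the other three must lie in a shell of probability $O(\lambda/n)$. Summing over indices gives $\mathbb P(\mathcal B)=O_q\big((\lambda^3\log k)^q\big)$.

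Therefore $G\cap\{\operatorname{Vol}(Z\cap U)>\lambda^{5/2}\}$ has probability $O_q\big((\lambda^{1/2}\log k)^q\big)$. Take $q$ large and sum over blocks. ∎

**Lemma 7.** *W.h.p., every null vector has at most $Ck\lambda^{1/3}$ nonzero entries in each block.*

*Proof.* Assume $G$ and the conclusions of Lemmas 5 and 6, and let $v$ be null. Call a pair $j,l$ *mixed* if $v_j\ne v_l$ and $1/2\le|x_j-x_l|\le1$. We first show that each mixed pair accounts for volume $c\xi^2$ in $Z\cup\{F_v\ne0\}$.

Move along a generic ray that starts at the midpoint of $x_j,x_l$ and lies in their bisecting hyperplane. Count the features strictly nearer to the moving point than $x_j$ is. This count starts below $k-1$, is at least $k$ at distance $2$, and changes by one at a time. So there is a point $z$ on the ray where the strictly nearer indices form a set $N^-$ of size $k-1$, and no other index is tied with $j,l$. By (G1), $z$ is at distance at least $1/2$ from the midpoint. We can therefore choose $c\xi^{2-D}$ rays whose balls $B(z,\xi)$ are disjoint.

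If four indices $i$ have $|f_i(z)|\le4\xi$, then $B(z,\xi)\subseteq Z$. Otherwise, only $j$, $l$ and at most one further index $i$ can change membership in $N(x)$ on this ball. Define $z'$ as follows:

- If $i$ is absent or $i\notin N^-$, move a distance $\xi/2$ from $z$ directly toward $x_j$. If $i$ is present, the triangle inequality gives $|z'-x_j|\le|z'-x_i|$.
- If $i\in N^-$, move a distance $\xi/2$ from $z$ directly away from $x_l$. Then $|z'-x_i|\le|z'-x_l|$.

In both cases $B(z',\xi/10)$ lies on the side of the bisector containing $x_j$. The inequality involving $i$ defines a halfspace containing $z'$, so it holds on at least half of this ball. Almost everywhere on that half, $N(x)=N^-\cup\{j\}$.

By symmetry, $N(x)=N^-\cup\{l\}$ on another part of $B(z,\xi)$ of volume $c\xi^D$. Since $v_j\ne v_l$, the function $F_v$ is nonzero on one of the two parts. Summing over rays gives the claimed volume $c\xi^2$.

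A point $x$ is counted for the pair $j,l$ only if $|f_j(x)|,|f_l(x)|\le2\xi$. By (G2), it is counted for at most $C\log^2k$ pairs. So the number of mixed pairs in a ball of radius $2$ is at most
$$C\xi^{-2}(\lambda^{5/2}+\lambda^3)\log^2k\le k^2\lambda^{1/3}.$$

The translate of $3U$ by $\frac34e_1$ contains at least $ck$ features, each at distance between $1/2$ and $1$ from all of $3U$. One of them has at most $Ck\lambda^{1/3}$ mixed partners in $3U$. Hence $v$ is constant on $3U$, with at most that many exceptions.

For adjacent blocks these cubes share at least $ck$ features, so the constant is the same number $u\in\{-1,0,1\}$ everywhere. Finally, $0=F_v(x_1)=uk+O(k\lambda^{1/3})$ forces $u=0$. ∎

**Proof of Theorem 1.** Take two labelings with the same $k$-NN labels. A random set of classes separates two distinct classes with probability $1/2$. So some set of classes gives a null vector whose support contains at least half of the disagreements. Sum Lemma 7 over the $O(n/k)$ blocks. ∎

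### A.3 Sparse null vectors come from twins

**Proof of Theorem 2.** By a first moment bound, the probability that two distinct close pairs lie within distance $10$ of each other is at most
$$Cnk^3d_0^{2D}\le Cn/k^{D-3/5}.$$
Assume that there are no such pairs, and that $G$ and the conclusion of Lemma 7 hold.

Let $v$ be null. Call an index in its support *lone* if it is not close to another index in the support. Suppose lone indices exist, and let $U$ be a block containing the largest number $s\ge1$ of them. Every block then contains at most $s+2$ support indices.

Put $Q:=3U+e_1$, and use windows with $m=\log^2k$ and $h=m/k$. Let $j$ be lone with $x_j\in U$. On every line through $Q$ parallel to $e_1$, the function $f_j$ starts below $-\sigma/2$ and ends above $\sigma/2$. So the set
$$\{x\in Q:\ x+he_1\in Q,\ j\in N(x)\setminus N(x+he_1)\}\subseteq\Sigma_j$$
has volume at least $ch$.

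Remove from this set all $\Sigma_l$ with $l\ne j$ in the support. Only indices within distance $3$ of $x_j$ matter, and by Lemma 7 there are at most $k/m^{20}$ of them. By Lemma 3(b), we remove volume $o(h)$. The remaining sets are disjoint for different $j$, and $F_v(x)\ne F_v(x+he_1)$ on each. Hence $F_v$ is nonzero on volume at least $csh$ in $Q$.

On the other hand, fix $U$ and $s$, and condition as in Lemma 2 for $Q$. The vectors with at most $Cs$ nonzero entries in $A(Q)$ give at most $e^{C's\log k}$ functions on $Q$. Any one of them that is nonzero on volume $csh$ vanishes at all features in $Q$ with probability at most $e^{-c's\log^2k}$. A union bound over functions, $s$ and $U$ shows that the situation above has probability $O(n^{-D})$.

We may therefore assume that no null vector has a lone index. The support of a null vector then consists of close pairs, at distance more than $10$ from one another. No neighborhood meets two of these pairs. So each pair $j,l$ consists of twins, and $F_v(x_j)=0$ gives $v_j=-v_l$. Applying this to each class proves the theorem. ∎

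### A.4 Counting twins

**Proof of Theorem 3.** *Upper bound.* This is trivial for $D=2$. For $D\ge3$, by the previous proof it suffices to bound the probability that $G$ holds and some close pair are twins.

Fix $x_j,x_l$ at distance $d\le d_0$, and put $u:=(x_j-x_l)/d$. Let $Q$ be a cube of side $3\sigma$, centered at $x_j+u$, with an edge parallel to $u$. On $Q$ we have $f_l-f_j\ge d/2$. Along each line through $Q$ parallel to $u$, the $2$-Lipschitz function $f_j$ passes from below $-\sigma$ to above $\sigma$. So $-d/4\le f_j\le0$ on volume at least $cd$, and there $N(x)$ contains $j$ but not $l$.

By Lemma 2, the conditional probability that $G$ holds and $j,l$ are twins is at most $e^{-ckd}$. Summing over pairs gives
$$Cnk\int_{\mathbb R^D}e^{-ck|z|}\,dz\le Cn/k^{D-1}.$$

*Lower bound.* We first show that, in a sample of $n-1$ features, a given feature is nobody's $k$-th nearest neighbor with probability at least a constant $c_2>0$. Properties (G1)–(G3) and Lemma 2 apply equally to this sample.

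Condition as in Lemma 2 for a block. The $k$-th neighbors of its $M\ge ck$ features are independent draws from a distribution on at most $M'\le Ck$ indices. By concavity, their expected number of distinct values is at most $M'(1-(1-1/M')^M)\le(1-c)M$. Summing over blocks and using symmetry proves the assertion.

Next, condition on $|x_j-x_l|\le\delta/k$, where $\delta$ is a small constant. The features other than $x_l$ remain independent and uniform. For $i\ne j,l$, let $R_i^-$ and $R_i^+$ be the $(k-1)$-NN and $k$-NN radii of $x_i$ after deleting both $j$ and $l$. If $N(x_i)$ contains exactly one of $j,l$, then
$$R_i^--\delta/k\le|x_i-x_j|\le R_i^++\delta/k.$$
So either $j$ is the $k$-th neighbor of $i$ after deleting $l$, or $x_j$ lies in one of two shells of thickness $\delta/k$ determined by the other $n-2$ features.

The second possibility occurs for some $i$ with probability at most $C\delta+o(1)$. With probability $1-o(1)$, all $k$-NN radii lie in $[1/2,2]$, and then $N(x_j)$ and $N(x_l)$ contain both indices. For small $\delta$, it follows that with conditional probability at least $c_2/2$, the indices $j,l$ are twins and all radii are at most $2$.

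Now let $Q$ be a cube of side at least $40$ that occupies a fraction $p\le2^{-D}$ of the torus. Let $Y$ count ordered pairs $j,l$ at distance at most $\delta/k$ with $x_j\in\frac12Q$. Let $Y'$ count those pairs for which every feature within distance $3$ of $x_j$ has $k$-NN radius at most $2$ and has both or neither of $j,l$ as neighbors. Then $Y'$ depends only on the features in $Q$. On $G$, the event $Y'>0$ implies that twins exist.

We have $\mu:=\mathbb EY\asymp pn/k^{D-1}$, and the previous paragraphs give $\mathbb EY'\ge c\mu$. Separating disjoint from overlapping pairs gives $\mathbb EY^2\le C(\mu+\mu^2)$. Since $Y'\le Y$, the second moment inequality yields
$$\mathbb P(Y'>0)\ge c\min\{1,\,pn/k^{D-1}\}.$$
Taking $p=2^{-D}$ and subtracting $\mathbb P(G^c)=O(n^{-D})$ proves the lower bound.

Finally, suppose $n/k^{D-1}\to\infty$. Take $p=Ck^{D-1}/n\to0$. The cube then has volume $C\kappa_Dk^{D-2}$, so its side is at least $40$ for large $C$. Fix $q$ and take $q$ disjoint such cubes.

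The total variation distance between $\mathrm{Binomial}(n,qp)$ and the Poisson law of the same mean is at most $qp$ (Barbour & Hall, 1984). So the configurations in these cubes are jointly within $qp$ of independent Poisson processes. The probability that there are no twins is therefore at most $(1-c)^q+o(1)$. Letting $q\to\infty$ completes the proof. ∎
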